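# Self-Stabilization Is Transient in a Minimalist Example of Edge-of-Stability

Claude

*Autonomous unpublished manuscript*

## Abstract

At the Edge of Stability (EoS), gradient descent (GD) alternates between progressive sharpening and loss spikes that restore stability. Liu, Zhang, Du and Zhao established this behavior, together with global convergence, for a width-one linear network with one relevant and one irrelevant input. Their algorithm clips one weight. We ask how long the cycle survives without the clip. For learning rates far from both ends of their range, we prove that GD started uniformly in their most stable initialization set diverges with probability tending to one. For another range of initializations, a spike erases the learned predictor, and doubling the learning rate raises the training time from linear to at least quadratic in the condition number. Both results come from a limit theorem: although GD is deterministic, its successive sharpness peaks converge in law to an explicit Markov chain.

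## 1 Introduction

Classical analyses of GD with learning rate $\eta$ require the sharpness $S(\theta)$, the top eigenvalue of the Hessian, to stay below $2/\eta$. Neural networks violate this condition routinely and still train (Cohen et al., 2021). The standard explanation is *self-stabilization* (Damian et al., 2023). Above the threshold an oscillation grows, and this oscillation pushes the sharpness back down.

Liu et al. (2025) gave a three-parameter example with repeated cycles of this kind. A weak relevant feature raises the sharpness, and a strong irrelevant feature triggers the spikes. They prove that the sharpness stays between $1.1/\eta$ and $4.71/\eta$ and that the loss tends to zero. Their proof uses a clip on the irrelevant weight. Without it, they report that many runs look unchanged, while some collapse and recover very slowly.

This suggests a question: *is collapse an accident of a few runs, or is it where the cycle leads when left alone?* An analysis of one spike cannot decide this, because a run that starts near the threshold has a harmless first spike. One must follow GD through arbitrarily many spikes of non-small amplitude. We do so and obtain three results.

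1. **Divergence.** Unclipped GD diverges with probability tending to one, however close the initial sharpness is to $2/\eta$ (Theorem 4.1).
2. **A random limit.** The sequence of spikes converges in law to a Markov chain driven by independent uniform phases (Theorem 4.2). Its mild spikes grow until the cycle breaks (Theorem 4.3).
3. **Slowdown.** A collapse produces a plateau whose length we compute. As a result, doubling the learning rate can square the training time (Theorem 4.4).

## 2 Related Works

Damian et al. (2023) couple GD at the EoS to a constrained trajectory, under assumptions along that trajectory. Cohen et al. (2025) model its time average by the central flow. Triggiano (2026) proves an averaging principle for a structured class of losses. These works describe the regime in which the oscillations remain controlled.

The closest observation to ours is due to Berthier (2026). He formally derives the drift of the energy of small oscillations. He also notes, in a two-dimensional example, that an exponentially small oscillation can delay self-stabilization until it is strong enough to cause divergence. We treat spikes of finite size rigorously, and show that failure is asymptotically certain even when the first delay is short.

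Delayed period doubling is classical (Baesens, 1991), and delayed instabilities of optimizers are studied by Gao et al. (2026) and Itin (2026). A single spike in our model is a catapult (Lewkowycz et al., 2020). Its convergence region, and the chaos on the boundary of that region, were determined by Liang and Montúfar (2025).

Kong and Tao (2020) obtain stochastic behavior of deterministic GD from fine-scale roughness of the loss. Our loss is a quartic polynomial. The source of randomness is closer to the phases between separatrix crossings studied by Neishtadt and Vasiliev (2005). Our technique of iterating and cutting curves of initial conditions is borrowed from the method of standard pairs (Dolgopyat, 2004).

## 3 Setup

The network of Liu et al. predicts $x_2$ by $\alpha\beta_1x_1+\alpha\beta_2x_2$, where the inputs are independent centered Gaussians with variances $\lambda_1\gg\lambda_2$. Its loss is
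$$L(\theta)=\tfrac12\lambda_1(\alpha\beta_1)^2+\tfrac12\lambda_2(\alpha\beta_2-1)^2 .$$
We run plain GD. Put
$$a=\sqrt{\eta\lambda_1}\,\alpha,\quad b=\sqrt{\eta\lambda_1}\,\beta_1,\quad c=\frac{\beta_2}{\sqrt{\eta\lambda_1}},\quad \epsilon=\eta^2\lambda_1\lambda_2,\quad \mu=\frac1{(\eta\lambda_1)^2}.$$
Writing $+$ for the next iterate, GD becomes
$$a^+=a(1-b^2)+\epsilon c(1-ac),\qquad b^+=b(1-a^2),\qquad c^+=c+\epsilon\mu a(1-ac).\tag{1}$$
The loss is $L=L_0\,[\,a^2b^2/\epsilon+(1-ac)^2\,]$, where $L_0=\lambda_2/2$ is the loss of the zero predictor. When $b=O(\epsilon)$ and $a,c$ are bounded, $\eta S=a^2+O(\epsilon)$.

**Regime.** All limits are taken along an arbitrary sequence $(\epsilon,\mu)\to(0,0)$. This means
$$1/\lambda_1\ll\eta\ll1/\sqrt{\lambda_1\lambda_2}.$$
Liu et al. assume $\lambda_1\lambda_2\le1$ and $2/\lambda_1\le\eta\le0.1$, so all learning rates far from both ends of their range are covered.

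**Initialization.** We assume that $(a_0,\,b_0/\sqrt\epsilon,\,c_0)$ has a fixed density on $(-\sqrt2,\sqrt2)\times\mathbb R\times(0,1/\sqrt2)$. For small $\mu$, the more stable initialization set $\tilde{\mathcal X}(\eta)$ of Liu et al. is
$$1.1\le a^2\le1.5,\qquad \max\Big\{\frac{\sqrt6}{20},\frac3{20a}\Big\}\le c\le\frac{0.2}a,\qquad \frac1{500}\le\frac{ab^2}{\epsilon c(1-ac)}\le\frac1{50}.$$
The uniform law on it satisfies our assumption, with $c_0<0.2$.

## 4 Theoretical Results

### 4.1 Gradient Descent Dynamics

**Theorem 4.1 (Divergence).** *If $c_0\le0.4$ almost surely, then*
$$\mathbb P\big(L(\theta(t))\to\infty\text{ as }t\to\infty\big)\longrightarrow1 .$$
*In particular, this holds for the uniform initialization on $\tilde{\mathcal X}(\eta)$.*

The trajectory is built from three phases.

**Phase 1: Delayed sharpening.** While $b$ is tiny, $a$ increases slowly, and each step adds $f(a):=\log|1-a^2|$ to $\log|b|$. If this phase starts at $a=x\in(-\sqrt2,\sqrt2)$, then $b$ reappears at the unique $E(x)\in(\sqrt2,1/c_0)$ with
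$$\int_x^{E(x)}\frac{f(a)}{1-c_0a}\,da=0 .$$
The function $E$ is continuous and strictly decreasing.

**Phase 2: Catapult.** The spike follows the map $F(a,b)=(a(1-b^2),\,b(1-a^2))$. It leaves the peak $(y,0)$ along the curve
$$\Gamma_y(\zeta)=\lim_{j\to\infty}F^j\big(y,\,(1-y^2)^{-j}\zeta\big).$$
For $y<2$ and almost every $\zeta$, the $F$-orbit of $\Gamma_y(\zeta)$ converges to a *landing point* $\Pi(\Gamma_y(\zeta))$ on one of the two axes. A landing at $(x,0)$ restarts Phase 1.

**Phase 3: Stall.** After a landing at $(0,x)$, the output is nearly zero. The irrelevant weight holds $a$ near zero for order $\epsilon^{-2}$ steps. Phase 1 then restarts from $a=0$.

To make this precise, let $\sigma_0$ be the first time with $|b|\le\epsilon$. Let $\tau_k$ be the first time after $\sigma_{k-1}$ with $|b|>\epsilon$, and $\sigma_k$ the next time with $|b|\le\epsilon$. The *record* of GD is $(Y_1,Z_1,Y_2,Z_2,\dots)$, where
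$$Y_k=a_{\tau_k},\qquad Z_k=\big(a_{\sigma_k},\ \epsilon^2(\sigma_k-\tau_k)\big).$$
Thus $Y_k^2/\eta$ is asymptotically the sharpness at the onset of spike $k$. We set $Z_k=\infty$ if $\sigma_k=\infty$ and $L\to\infty$. Undefined entries get a cemetery value. Both special values are isolated points. Spike $k$ is a *stall* if $\epsilon^{-1}<\sigma_k-\tau_k<\infty$.

**Definition (Spike chain).** Let $U_1,U_2,\dots$ be uniform on $[0,1]$, independent of each other and of the initialization. Put $X_0=a_0$ and $Y_k=E(X_{k-1})$. If $Y_k>2$, put $Z_k=\infty$ and stop. Otherwise put
$$Z_k=\begin{cases}(x,\,0)&\text{if }\ \Pi\big(\Gamma_{Y_k}((Y_k^2-1)^{U_k})\big)=(x,0),\\[2pt] \big(0,\ x^4/(4c_0^2)\big)&\text{if this landing point is }(0,x)\quad\text{(a stall)},\end{cases}$$
and let $X_k$ be the first coordinate of $Z_k$.

When $E(0)\le2$, we end both the record and the chain at their first stall.

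**Theorem 4.2 (Random Limit).** *Jointly with the rescaled initialization, the record of GD converges to the spike chain in finite-dimensional distributions.*

The limit remains random given the initialization: when $Y_1<2$, the conditional law of $Z_1$ almost surely has no atoms (Lemma A.4).

**Theorem 4.3 (The Cycle Breaks).** *If $c_0\le0.51$, the spike chain almost surely stalls or reaches $\infty$. If $c_0\le0.4$, it almost surely reaches $\infty$. If $0.5\le c_0\le0.51$, it almost surely stalls.*

Two inequalities drive this theorem. A mild catapult from sharpness $(2+X)/\eta$ lands strictly below $(2-X)/\eta$. Sharpening from $(2-X)/\eta$ then overshoots $(2+X)/\eta$. The spikes therefore grow until one can land near the origin.

### 4.2 Training Time

For $\gamma\in(0,1)$, let $T_\gamma(\eta)=\sup\{t:L(\theta(t))>\gamma L_0\}$, with $\sup\emptyset=0$.

**Theorem 4.4 (Slowdown).** *Suppose $a_0>0$ and $0.5<c_0\le0.51$. Run GD from the same $\theta(0)$ with learning rates $\eta/2$ and $\eta$. Then, almost surely,*
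$$\limsup\ \epsilon\,T_\gamma(\eta/2)\le4\log(1/\gamma),$$
*whereas*
$$\lim_{\delta\to0}\ \liminf\ \mathbb P\big(T_\gamma(\eta)\ge\delta\epsilon^{-2}\big)=1 .$$

No relation between $\epsilon$ and $\mu$ is assumed. So at any prescribed confidence we may fix $\eta\lambda_1$ at a large constant and let $\lambda_1/\lambda_2\to\infty$. The two training times are then $O(\lambda_1/\lambda_2)$ and $\Omega((\lambda_1/\lambda_2)^2)$.

## 5 Connection with Existing Results

### 5.1 Connection with the Constrained Trajectory

Liu et al. show that the constrained trajectory reaches $(a,b)=(\sqrt2,0)$ and then multiplies the loss by $(1-2\lambda_2/\lambda_1)^2$ at each step. They prove comparable rates for a loss surrogate under clipped GD. Theorems 4.1 and 4.4 show that neither the convergence nor the rate carries over to plain GD. In our variables their clip is $b^2\le5\eta/18$, which excludes the large catapults. It therefore changes the typical outcome of training.

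### 5.2 Connection with the Critical Step Size

For $\lambda_2=0$, almost every initialization with $a^2+b^2<4$ converges (Liang and Montúfar, 2025). Our initializations lie deep inside this disc, next to stable minimizers of that problem. By Theorem 4.1, an arbitrarily weak relevant feature carries almost all of them to infinity.

## 6 Discussion

Liu et al. observe on CIFAR-10 that a larger learning rate can slow training, and note that their theory does not fully explain this. Theorem 4.4 gives a mechanism within their own model. We do not claim that it is the mechanism in that experiment.

Our results are asymptotic and give no rate in $\epsilon$ or $\mu$. They concern exact GD, in which $\beta_1$ becomes exponentially small between spikes. Additive noise would shorten the delay and may change the outcome. The constants $0.4$ and $0.51$ are not optimized, and we do not follow GD beyond a stall when $E(0)\le2$.

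## Appendix A. Properties of the Catapult Map

The map $F$ fixes both axes pointwise, and commutes with sign changes and with the swap of $a$ and $b$. Put $N=a^2+b^2$, $D=a^2-b^2$ and $q=a^2b^2=(N^2-D^2)/4$. Expansion gives the standard catapult identities
$$4-N^+=(4-N)(1+q),\qquad D^+=D(1-q),\qquad q^+=q(1-N+q)^2.\tag{2}$$
Note that $N<2$ implies $q<1$.

**Lemma A.1.** *On the disc $N<4$, $N$ decreases along orbits to an upper semicontinuous limit $N_\infty$.*

*(i) $N_\infty=0$ if and only if the orbit meets $\{D=0\}$.*

*(ii) If $N_\infty\ge2$, the orbit meets an axis.*

*(iii) The set $\mathcal B=\{0<N_\infty<2\}$ is open. On it, $F^k$ converges locally in $C^1$ to an analytic map $\Pi$ with values in the axes.*

*Proof.* By (2), $N_k$ decreases and $\sum q_k<\infty$. So $D_k=D_0\prod_{j<k}(1-q_j)$ converges and $N_\infty=|D_\infty|$, which gives (i).

Suppose $N_\infty\ge2$ and every $q_k>0$. Then $N_k-q_k>2$ for large $k$. This is clear if $N_\infty>2$, and otherwise follows from $N_k-q_k(4-N_k)=N_{k+1}\ge2$. So $q_k$ eventually increases, a contradiction. This gives (ii).

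Near $(x,0)$ with $0<x^2<2$, even in a complex neighborhood, $b$ contracts geometrically and the increments of $a$ are $O(b^2)$. This and symmetry give (iii). ∎

**Lemma A.2.** *The maps $\Gamma^{(j)}(y,\zeta)=F^j(y,(1-y^2)^{-j}\zeta)$ converge locally uniformly for complex $(y,\zeta)$ with $|1-y^2|>1$. The limit satisfies*
$$F(\Gamma_y(\zeta))=\Gamma_y((1-y^2)\zeta),\qquad \Gamma_y(\zeta)=(y,\zeta)+O(\zeta^2).$$
*Changing the sign of $\zeta$ changes only the sign of $b$.*

*Proof.* We have $\Gamma^{(j+1)}=\Gamma^{(j)}\circ P_j$, where
$$P_j(y,\zeta)=\Big(y_1,\ \zeta\big(\tfrac{1-y_1^2}{1-y^2}\big)^j\Big),\qquad y_1=y\big(1-(1-y^2)^{-2j-2}\zeta^2\big).$$
Locally, $P_j-\mathrm{id}$ is exponentially small in $j$, and by Cauchy's estimate so is its derivative. Hence $P_J\circ\dots\circ P_j$ converges as $j\to\infty$, uniformly on a given compact set, once $J$ is large. The stated properties pass to the limit. ∎

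Let $\sqrt2<y<2$. The function $(qD)\circ\Gamma_y$ is entire and not identically zero. So, for all but countably many real $\zeta$, the point $\Gamma_y(\zeta)$ lies in $\mathcal B$ and its orbit avoids the axes. Writing $q_{-j}=q(\Gamma_y((1-y^2)^{-j}\zeta))$, we have at $\Gamma_y(\zeta)$
$$4-N=(4-y^2)\prod_{j\ge1}(1+q_{-j}),\qquad D=y^2\prod_{j\ge1}(1-q_{-j}).\tag{3}$$
Call $y\in(\sqrt2,2)$ *mild* if $q<1$ on $\Gamma_y(\mathbb R)$, and *violent* otherwise. A violent curve contains a point with $q=1$, and there $N_\infty=0$.

**Lemma A.3.**

*(i) If $y$ is mild, every $\zeta\ne0$ lands at some $(x,0)$ with $0<x<\sqrt{4-y^2}$.*

*(ii) The mild set is open and contains a right neighborhood of $\sqrt2$.*

*(iii) If $10/3\le y^2<4$, then $D$ changes sign on $\Gamma_y(\mathbb R)$. In particular, $y$ is violent.*

*Proof.* (i) By (3), $D>0$ on the curve, so $b^2<1$ and $a>0$. The orbit can reach $b=0$ only from a point with $a=1$, where $N<2$. By Lemma A.1 it lands at $(x,0)$ with $0<x<\sqrt2$. Multiplying the two formulas in (3) gives $x^2(4-x^2)<y^2(4-y^2)$, that is, $2-x^2>y^2-2$.

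(ii) Let $y$ be mild. By compactness, some iterate of $\Gamma_y([1,3])$ lies in $\{N<2\}$. So $q<1$ for all large $|\zeta|$, uniformly over nearby $y$. For bounded $\zeta$, use continuity.

Now let $y\downarrow\sqrt2$. At points with $N\ge2$, (3) gives $\prod(1+q_{-j})\le2/(4-y^2)\to1$. Hence $N,D\to2$ and $q\to0$, uniformly over such points.

(iii) Suppose $D\ge0$ on the curve. Then $q\le1$ by (2), and (3) gives $D(4-N)\le y^2(4-y^2)\le20/9$. The curve has a point with $N=3$. There $q\ge(9-400/81)/4>1$, a contradiction. ∎

Let $\mathcal O=\{|a|>3,\ |b|>3\}$. For $\epsilon\le1$ and any $c$, the full update (1) satisfies, on $\mathcal O$,
$$|a^+|\ge8|a|+\epsilon(c^2-|c|)\ge7|a|,\qquad |b^+|\ge8|b|.$$
So $L\to\infty$ once GD enters $\mathcal O$.

Call $y>\sqrt2$ *typical* in either of the following cases:

- $y<2$, the curve $\Gamma_y(\mathbb R)$ avoids the four points $(\pm1,\pm1)$, and $\partial_\zeta\Pi(\Gamma_y(\zeta))\ne0$ for almost every $\zeta$;
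- $y>2$, and the $F$-orbit of $\Gamma_y(\zeta)$ enters $\mathcal O$ for almost every $\zeta$.

**Lemma A.4.** *Almost every $y>\sqrt2$ is typical.*

*Proof.* *Step 1: a given point lies on only countably many of the curves.* The map $F$ has finite real fibers. Indeed, given $N^+$ and $D^+$, either $q=1$ or $q$ solves the nontrivial rational equation
$$4q=\Big(4-\frac{4-N^+}{1+q}\Big)^2-\Big(\frac{D^+}{1-q}\Big)^2,$$
and $q$ determines $N$. Moreover, $(y,\zeta)\mapsto\Gamma_y(\zeta)$ is injective near each $(y,0)$. Cover $\{\zeta=0\}$ by countably many such neighborhoods and apply the functional equation.

*Step 2: the landing is rarely constant on a whole curve.* For $y<2$, put $n(y,\zeta)=N_\infty(\Gamma_y(\zeta))$ and $\Omega_y=\{\zeta>0:0<n<2\}$. Let $\mathcal E$ be the set of $y$ for which $n(y,\cdot)$ is constant on the dense set $\Omega_y$. By upper semicontinuity at a zero of $n$, no violent $y$ is in $\mathcal E$.

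Let $J$ be a component of the mild set. Its right endpoint is violent, and $n$ is analytic on $J\times(0,\infty)$. If $\mathcal E\cap J$ were uncountable, then $n$ would be independent of $\zeta$ there. By continuity on $\mathcal B$, the right endpoint would lie in $\mathcal E$, which is impossible. Thus $\mathcal E$ is countable.

*Step 3: it is rarely constant on an interval.* Let $y\notin\mathcal E$, and suppose $n(y,\cdot)$ is constant on a component $I$ of $\Omega_y$. Then $I$ has an endpoint $\zeta_1\in(0,\infty)$. Upper semicontinuity excludes $n(y,\zeta_1)=0$, so $n(y,\zeta_1)\ge2$. Up to symmetry, $F^k\Gamma_y(\zeta_1)=(y_1,0)$ for some $k$ and some $y_1\in[\sqrt2,2)$.

Suppose $y_1>\sqrt2$, and write $F^k\Gamma_y(\zeta)=(a(\zeta),b(\zeta))$. Given $\xi\in\Omega_{y_1}$, the intermediate value theorem provides $\zeta_j\in I$ with
$$\zeta_j\to\zeta_1,\qquad |b(\zeta_j)|\,(a(\zeta_j)^2-1)^j=\xi .$$
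By Lemma A.2, $F^{k+j}\Gamma_y(\zeta_j)\to\Gamma_{y_1}(\xi)$ up to the sign of $b$. So $n(y_1,\xi)$ equals the constant value on $I$, and $y_1\in\mathcal E$.

In all cases $y_1\in\mathcal E\cup\{\sqrt2\}$, so $\Gamma_y$ passes through one of countably many points. Step 1 and analyticity now show that all but countably many $y<2$ are typical.

*Step 4: escape.* Let $\mathcal Z_R$ be the set of points with $N\ge R>4$ whose orbits avoid $\mathcal O$. It is forward invariant. It has finite measure for $d\nu=N^{-3/4}da\,db$, since it lies in two strips.

On $\mathcal Z_R$ we have $q\le9N$, so $N^+\le10N^2$. Also $|\det\nabla F|=N+3q-1$. The Jacobian of $F$ with respect to $\nu$ is therefore at least $(N-1)(10N)^{-3/4}\ge10$ for large $R$. By Bézout's theorem, $F$ is at most nine-to-one there. Thus $10\,\nu(\mathcal Z_R)\le9\,\nu(\mathcal Z_R)$, and $\mathcal Z_R$ is null.

An orbit with $N>4$ that avoids the axes has $N\to\infty$. Otherwise (2) would give both $q\to0$ and, eventually, $q^+\ge4q$. The maps $F$ and $\Gamma$ are analytic with Jacobians not identically zero, so preimages of null sets are null. Fubini's theorem finishes the proof. ∎

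**Lemma A.5.** *Let $U$ be uniform on $[0,1]$. For each $\delta>0$, the probability that $N_\infty(\Gamma_y((y^2-1)^U))<\delta^2$ has a positive lower bound over all violent $y$.*

*Proof.* The set $\{N_\infty<\delta^2\}$ is open. So the probability is positive for each violent $y$ and lower semicontinuous in $y$. By Lemma A.3(ii), only $y\uparrow2$ remains.

Use the polar angle $\vartheta$ and $R=\log(4-N)$. On the circle $N=4$, the map $F$ is $\vartheta\mapsto-3\vartheta$. Hence $\Gamma_2(\zeta)=(2\cos(\zeta/2),2\sin(\zeta/2))$, and near the circle
$$\vartheta^+=-3\vartheta+e^Rg_1(\vartheta,e^R),\qquad R^+=R+g_2(\vartheta,e^R)$$
with $g_1,g_2$ smooth.

Call an arc *standard* if it is a graph $R(\vartheta)$ over an interval of length between $2$ and $4$, carrying a density $\rho$, with
$$|R'|\le K_1,\qquad |R''|\le K_2,\qquad |(\log\rho)'|\le K_3 .$$
If it lies in $\{R\le R_0\}$, its image satisfies the same bounds with constants $(K_1+C)/3+o(1)$, $(K_2+C)/9+o(1)$ and $K_3/3+o(1)$. Here $C$ is absolute and $o(1)$ refers to $R_0\to-\infty$. Fix the $K_i$ large and then $R_0$ very negative. The image can then be cut into standard arcs.

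For $y$ near $2$, (3) shows that $\Gamma_y([3,3(y^2-1)])$ with the measure $d\zeta/\zeta$ is a standard arc in $\{R\le R_0\}$. By the functional equation, it gives the law of $N_\infty$ in the statement. Iterate and cut, stopping each arc when it first fails to lie in $\{R\le R_0\}$. Almost all mass stops, because $N_\infty<2$ almost everywhere on the curve.

A stopped arc has angular length above $\pi/2$, so it meets the compact set $\{D=0,\ R\ge R_0-4K_1\}$. This set lies in the open set $\{N_\infty<\delta^2\}$. By the slope and density bounds, a fixed fraction of the mass of every stopped arc lies in that open set too. ∎

## Appendix B. Proof of Theorem 4.2

The derivative of $E(0)$ in $c_0$ is negative. This follows by implicit differentiation, since $a/(1-c_0a)$ increases and $f$ changes sign once, at $\sqrt2$. So $E(0)$ is typical for almost every $c_0$. Fix such a $c_0$, and put $v(a)=c_0(1-c_0a)$.

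Call $x$ *regular* if $x\notin\{0,\pm1\}$, $E(x)$ is typical, and $f(x)/f(E(x))$ is irrational. Almost every $x$ is regular. Indeed, $E$ is analytic away from $\pm1$ and strictly decreasing. The ratio is analytic on the three intervals of $(-\sqrt2,\sqrt2)\setminus\{\pm1\}$, and unbounded, hence nonconstant, on each.

From a typical peak, the landing law is absolutely continuous. Therefore a chain started at a regular point almost surely visits only regular points until it stalls or ends.

A *curve* below is a sequence of smooth curves of states, one for each $(\epsilon,\mu)$. A dot denotes the derivative along the curve, and $\Delta$ the increment in one step. Estimates are uniform along the curve. With $\ell=\log|b|$,
$$\begin{aligned}\dot a^+&=(1-b^2-\epsilon c^2)\dot a-2ab^2\dot\ell+\epsilon(1-2ac)\dot c,\\ \ell^+&=\ell+f(a),\qquad \dot\ell^+=\dot\ell+f'(a)\dot a,\\ \dot c^+&=(1-\epsilon\mu a^2)\dot c+\epsilon\mu(1-2ac)\dot a.\end{aligned}\tag{4}$$

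A *quiet arc at $x$* is a curve with parameter $w\in[0,W]$ such that
$$a\to x,\quad c\to c_0,\quad |b|\le\epsilon^4,\quad \epsilon\ell\to0,\quad \dot a=\epsilon(v(x)+o(1)),\quad \dot\ell\to0,\quad \dot c=O(\epsilon\mu).$$

A *landing curve* has parameter $z$ in a compact interval, with $c\to c_0$, $\dot c=o(\mu)$ and $(a,b)\to\chi$ in $C^1$. Here $\chi$ lies in $\mathcal B$ and $\Pi\circ\chi$ has nonvanishing derivative.

- It is *vertical* if $\Pi\circ\chi=(0,x(z))$.
- It is *horizontal* if $\Pi\circ\chi=(x(z),0)$ with $|x(z)|\ne1$, and the orbits of $\chi$ avoid the axes.

We also count as horizontal the initial curves $(z,\sqrt\epsilon\,\beta,c_0)$, with $\beta\ne0$ fixed and $x(z)=z\notin\{0,\pm1\}$. Put $m=\lceil\log^2\epsilon\rceil$.

### B.1 Ordinary landings

**Lemma B.1.** *On a horizontal curve, $|b|$ falls below $\epsilon$ within $m$ steps, at a time when $a\to x(z)$, and stays below $\epsilon$ until time $m$. Fix $W$, and cut the parameter interval into pieces of length $\epsilon Wv(x)/|\dot x|$, evaluated at left endpoints. At time $m$, the piece containing a given interior point $z$ is, after affine reparametrization, a quiet arc at $x(z)$.*

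*Proof.* Over any fixed number of steps, (1) converges to $F$ in $C^1$. After enough such steps, $a$ is near $x(z)$, where $-C\le f\le-1/C$.

Induction in (4) then gives $|b_t|\le C\rho^t$ with $\rho<1$, $\dot a_t=O(1)$ and $\dot\ell_t=O(1+t)$. Between a fixed large time $j$ and time $m$, both $a$ and $\dot a$ change by $O(\rho^j+\epsilon m)$. So $a_m\to x$ in $C^1$, while $\ell_m\asymp-m$, $\dot\ell_m=O(m)$ and $\dot c_m=o(\mu)$. The reparametrization multiplies derivatives by $(1+o(1))\epsilon v(x)/\dot x$. ∎

### B.2 Delayed sharpening

**Lemma B.2.** *Take a quiet arc at $x\ne\pm1$, and let $y=E(x)$. Every subsequence has a further subsequence with constants $h_0,\omega_{\pm1}$ and times $T'$ for which the following holds. Put*
$$h(w)=h_0+w\,(f(y)-f(x))+\sum_{e\in\{\pm1\},\ e>x}\log|\sin\pi(w+\omega_e)| .$$
*On compact intervals where $h$ is finite,*
$$(a,b)_{T'}\to\Gamma_y(\pm\exp h(w))\ \text{ in }C^1,\qquad c_{T'}\to c_0,\qquad \dot c_{T'}=O(\epsilon\mu).$$
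*The first time with $|b|>\epsilon$ is $T'-O(\log(1/\epsilon))$, and at that time $a\to y$.*

*Proof.* *Step 1: a reference orbit.* Let $(\bar a_t,0,\bar c_t)$ be the orbit obtained by setting the initial $b$ to zero, and put $\bar\ell_t=\ell_0+\sum_{s<t}f(\bar a_s)$. Let $A'=v(A)$ with $A(0)=x$. For $t=O(1/\epsilon)$, Gronwall's inequality gives
$$\bar a_t=A(\epsilon t)+o(1),\qquad \Delta\bar a_t,\ \dot{\bar a}_t=\epsilon\big(v(A(\epsilon t))+o(1)\big),\qquad \dot{\bar c}_t=O(\epsilon\mu).$$
Both $\Delta\bar a_t$ and $\dot{\bar a}_t$ change by a factor $1+O(\epsilon)$ per step.

Write $f(a)=\sum_{e=\pm1}\log|a-e|$. For $e>x$, let $k$ be the first time with $\bar a_k\ge e$ at $w=0$. Along a subsequence, for each fixed $j$,
$$\frac{\bar a_{k+j}-e}{\epsilon v(e)}\to j+w+\omega_e\quad\text{in }C^1[0,W].\tag{5}$$
Fix an integer $J>2W+4$ and a small $\delta$. Put $p=(\bar a_k-e)/\Delta\bar a_k$, so that $p\to w+\omega_e$. For $J<|j|\le\delta/\epsilon$,
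$$\frac{\dot{\bar a}_{k+j}}{\bar a_{k+j}-e}=\frac{\dot{\bar a}_k}{\Delta\bar a_k}\cdot\frac{1+O(\epsilon|j|)}{j+p+O(\epsilon j^2)}=\frac{\dot{\bar a}_k}{\Delta\bar a_k}\Big(\frac1{j+p}+O(\epsilon)\Big).$$
These terms sum to the symmetric series $\sum_{|j|>J}(j+w+\omega_e)^{-1}$, up to $O(\delta)+o(1)$.

Let $T$ be any times with $\bar a_T\to y$. The terms before $T$ with $|j|>\delta/\epsilon$ form a Riemann sum for $\int da/(a-e)$. They contribute $\log|y-e|-\log|x-e|+O(\delta)+o(1)$. For $e<x$, only this Riemann sum occurs.

Integrate these derivative estimates in $w$, use (5) for $|j|\le J$, and let $\delta\to0$. For a fixed $w_0$ with $h(w_0)$ finite, the product formula for the sine gives
$$\bar\ell_T(w)-\bar\ell_T(w_0)\to h(w)-h(w_0)\tag{6}$$
in $C^1$ on compact sets where $h$ is finite. We now work on such a set.

*Step 2: the exit point.* By (5), $|\bar a_t\mp1|\ge\epsilon/C$. Since the singularities of $f$ are integrable,
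$$\epsilon\bar\ell_t=\int_x^{A(\epsilon t)}\frac fv+o(1).$$
Choose $T$ as the first time with $\bar a_T(w_0)>\sqrt2$ and $\bar\ell_T(w_0)\ge4\log\epsilon$. Then $\bar a_T\to y$, and $\bar\ell_T=4\log\epsilon+O(1)$ by (6). The sequence $\bar\ell_t$ first decreases and then increases, so $\bar\ell_t\le4\log\epsilon+O(1)$ for $t\le T$. Also $\dot{\bar\ell}_t=O(\log(1/\epsilon))$.

As long as $\|\ell-\bar\ell\|_{C^1}\le1$, the neglected term $ab^2$ is $O(\epsilon^7)$ in $C^1$. Hence $(a,c)-(\bar a,\bar c)=O(\epsilon^6)$ in $C^1$. Since $f'=O(\epsilon^{-1})$ and $f''=O(\epsilon^{-2})$ along the orbit, this gives $\|\ell-\bar\ell\|_{C^1}=O(\epsilon^4)$. By induction these bounds hold up to time $T$.

*Step 3: growth of the spike.* Put $\hat y=a_T(w_0)$ and $\Lambda=\hat y^2-1$. Choose $M=O(\log(1/\epsilon))$ with $\Lambda^M|b_T(w_0)|\in[1,\Lambda)$, and let $T'=T+M$. Along a subsequence, $\ell_T+M\log\Lambda\to h$ for a suitable $h_0$.

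Let $r_t=\ell_t-\ell_T-(t-T)\log\Lambda$. As long as $\|r\|_{C^1}\le1$, summing (1) and (4) up to $t=T'-j$ gives
$$\|a_t-\hat y\|_{C^1}=O(\Lambda^{-2j}+\epsilon M),\qquad \|r_t\|_{C^1}=O(\Lambda^{-2j}+\epsilon M^2).$$
So these bounds hold for all $j$ above a fixed constant. They give the claim about the first time with $|b|>\epsilon$.

For fixed large $j$, write $b_t=(1-a_t^2)^{-j}\zeta$. Then $(a_t,\log|\zeta|)$ is within $O(j\Lambda^{-2j})+o(1)$ of $(y,h)$ in $C^1$. Moreover $(a,b)_{T'}=\Gamma^{(j)}(a_t,\zeta)+o(1)$ in $C^1$. Let $j\to\infty$ and apply Lemma A.2. The bound on $\dot c$ follows from (4), because $\sum_{t<T'}|\dot a_t|=O(1)$. ∎

### B.3 Stalls

**Lemma B.3.** *On a vertical curve, let $\sigma$ be the first time with $|b|\le\epsilon$. Then*
$$a_\sigma\to0,\qquad \epsilon^2\sigma\to x(z)^4/(4c_0^2),$$
*and $L/L_0\to1$ uniformly for $2m\le t\le\sigma$. If $E(0)>2$, the next spike has peak $E(0)+o(1)$ and outcome $\infty$, outside a set of $z$ of measure $o(1)$.*

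*Proof.* By symmetry and a reversal of $z$, assume $x>0>\dot x$. We compare the tangent vector $u=\epsilon^2(\dot a,-\dot b,\dot c)$ with the step $d=(\Delta a,-\Delta b,\Delta c)$. Subtracting consecutive instances of (1) gives $d^+=\tilde Jd$, where
$$\tilde J=\begin{pmatrix}1-b^2-\epsilon c^2&a^+(b+b^+)&\epsilon(1-a^+(c+c^+))\\ b^+(a+a^+)&1-a^2&0\\ \epsilon\mu(1-c^+(a+a^+))&0&1-\epsilon\mu a^2\end{pmatrix}.$$
Likewise $u^+=Ju$, where $J$ is the same matrix with the superscripts erased. Fix $0<\delta<\min\{1/2,\min x\}$.

*Stage 1: $b\ge\delta$.* After a fixed number of steps, $(a,b)$ is near $(0,x)$. From then on, the recursions for $a$, $\dot a$ and $\Delta a$ share the multiplier $1-b^2-\epsilon c^2$, whose modulus is bounded away from $1$. Their transients decay geometrically, so $b_m\to x$ in $C^1$.

After the transient, $a=O(\epsilon)$, and $\dot a$ is at most $C\epsilon$ times the running maximum of $|\dot b|+|\dot c|$. By Gronwall's inequality, $b,c,\dot b,\dot c$ then change by $O(\epsilon^2)$ per step for $O(\epsilon^{-2})$ steps. Summing the three contracting recursions gives, for $t\ge2m$,
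$$a=\epsilon\Big(\frac{c_0}{b^2}+o(1)\Big),\qquad \dot a=\epsilon\Big(-\frac{2c_0\dot b}{b^3}+o(1)\Big),\qquad \Delta a=\epsilon^3\Big(\frac{2c_0^3}{b^6}+o(1)\Big).$$
In the time $s=\epsilon^2t$, the triple $(b,\dot b,\dot c/\mu)$ therefore converges to the solution of
$$\frac{db}{ds}=-\frac{c_0^2}{b^3},\qquad \frac{d\dot b}{ds}=\frac{3c_0^2\dot b}{b^4},\qquad \frac{d(\dot c/\mu)}{ds}=-\frac{2c_0\dot b}{b^3}$$
starting from $(x,\dot x,0)$. The stage lasts $(x^4-\delta^4+o(1))/(4c_0^2\epsilon^2)$ steps. At its end, both $u$ and $d$ have positive coordinates, of exact orders $(\epsilon^3,\epsilon^2,\epsilon^2\mu)$.

*Stage 2: from then on, while $a\le2\epsilon^{1/4}$.* Both matrices are nonnegative, so $u$ and $d$ stay positive. The identity
$$c\,\Delta c/\mu=\epsilon ac(1-ac)=a\Delta a-b\Delta b$$
has a right side that sums to at most $\delta^2+o(1)$. Hence $c\to c_0$ throughout. Since $a\ge\epsilon c_0/(2\delta^2)$, the stage lasts at most $C\delta^4\epsilon^{-2}$ steps, with $C$ depending only on $c_0$. Also $\Delta a>0$ gives $ab^2<\epsilon c$, so $L/L_0\to1$.

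We have $\Delta a\le\epsilon$. While $a$ goes from $\frac12\epsilon^{1/4}$ to $\frac34\epsilon^{1/4}$, the coordinate $b$ therefore falls below $\exp(-\epsilon^{-1/4}/20)$. So $\sigma$ occurs in this stage, and letting $\delta\to0$ proves the first assertions. After $\sigma$ we have $\Delta a\sim\epsilon c_0$. Only $O(\epsilon^{-3/4})$ steps remain, and $|\ell|=O(\epsilon^{-1/4})$.

*Comparison of $u$ and $d$ in Stage 2.* The ratio $r=\Delta a/a$ satisfies
$$r^+\le(1-b^2)\frac r{1+r}+8\sqrt\epsilon\,b^2+\epsilon^2 ,$$
so $r\le8\sqrt\epsilon$ by induction. The matrices $J$ and $\tilde J$ have equal diagonals. Their other entries thus agree within a factor $\kappa=1+O(\sqrt\epsilon)$.

Put $\xi_i=u_i/d_i$. Each $\xi_i^+$ is a convex combination of the $\xi_j$, with weights $\tilde J_{ij}d_j/d_i^+$, except that the terms $j\ne i$ carry factors in $[1/\kappa,\kappa]$. For $i=2,3$, the off-diagonal weight is at most $2\Delta a/a^+$. Consequently,
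$$\max\{\xi_1/\kappa,\ \xi_2,\ \xi_3\}\qquad\text{and}\qquad 1/\min\{\kappa\xi_1,\ \xi_2,\ \xi_3\}$$
grow by a factor of at most $1+O(\sqrt\epsilon\,\Delta a/a^+)$ per step. Since $\sum\Delta a/a^+=O(\log(1/\epsilon))$, we obtain $u_i\asymp d_i$ throughout the stage.

*The next spike.* Cut the $z$-interval into pieces of length $\epsilon^2$. For each piece, take the first time in Stage 2 at which its left endpoint has $a\ge\epsilon^{1/4}$. Since $|\dot a|=O(1/\epsilon)$, induction in time shows that the whole piece then has $a=\epsilon^{1/4}+O(\epsilon)$.

Parametrize the piece by $w=(a-\min a)/(\epsilon c_0)$. From $u\asymp d$ we get
$$dw/dz\asymp\epsilon^{-2},\qquad \partial_w\ell=O(a^2),\qquad \partial_wc=O(\epsilon\mu).$$
So any sequence of pieces has a subsequence that, after a rescaling of $w$ by $1+o(1)$, is a quiet arc at $0$. The normalized measure $dz$ has bounded density in $w$.

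Apply Lemma B.2. The function $h$ has finitely many critical points, and $E(0)>2$ is typical. So for almost every $w$ the limiting orbit enters the open set $\mathcal O$, and GD does too. The fraction of each piece that fails to escape therefore tends to zero, uniformly over the pieces. ∎

### B.4 Independence of the phases

We prove the following claim by induction on $k$. *On a horizontal curve with $z$ uniform, the next $k$ spikes converge in law, jointly with $z$, to the chain started at $x(z)$.* The case $k=0$ is empty.

First take a quiet arc at a regular point $x$, with $W$ an integer, and pass to a subsequence as in Lemma B.2. The peak $y=E(x)$ is typical and $h$ has finitely many critical points. So almost every $w$ has a neighborhood on which the curve at time $T'$ is horizontal, is vertical, or enters $\mathcal O$ in a bounded number of steps. The limiting orbit avoids $b=0$, so the spike has not ended before $T'$.

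Finitely many such intervals cover all but an arbitrarily small part of $[0,W]$. Apply Lemma B.1 and the induction hypothesis on the horizontal ones, and Lemma B.3 on the vertical ones. For uniform $w$, the record then converges to the chain from $x$, with $U_1$ replaced by $h(w)/f(y)$ modulo $1$.

Since $h(w+1)=h(w)+f(y)-f(x)$, every integer $j\ne0$ satisfies
$$\Big|\frac1W\int_0^W\exp\big(2\pi ij\,h(w)/f(y)\big)\,dw\Big|\le\frac1{W\,|\sin(\pi jf(x)/f(y))|}.$$
By irrationality, the first phase becomes uniform as $W\to\infty$, whatever the constants $h_0,\omega_{\pm1}$ are.

The first $k$ spikes of the chain are continuous at almost every $(U_1,\dots,U_k)$, because $\mathcal B$ is open and no peak equals $2$. Fix a bounded continuous test function. By the continuous mapping theorem, the limiting error in its expectation is at most some $\Theta_W(x)$, for every quiet arc at $x$, and $\Theta_W(x)\to0$ as $W\to\infty$.

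Now cut a horizontal curve as in Lemma B.1. For almost every $z$, the point $x(z)$ is regular, so the piece containing $z$ has limiting error at most $\Theta_W(x(z))$. Integrate in $z$ using the reverse Fatou lemma, and then let $W\to\infty$. This works on every subinterval, which gives joint convergence with $z$ and proves the claim.

Finally, apply the claim to the initial curves. Approximation by step functions extends it to any density of $a_0$. Integrating over $b_0/\sqrt\epsilon$ and $c_0$ proves Theorem 4.2. ∎

## Appendix C. Proof of Theorem 4.3

**Lemma C.1.**

*(i) If $c_0\le0.51$ and $0<X\le4/3$, then $E(\sqrt{2-X})>\sqrt{2+X}$.*

*(ii) If $c_0\le0.4$, then $E(0)>2$.*

*Proof.* Each claim says that an integral of $f(a)/(1-c_0a)$ is negative. Lowering $c_0$ multiplies the integrand by a positive decreasing function. This preserves negativity, since $f$ changes sign once, from negative to positive. So it suffices to treat the largest $c_0$.

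(i) Let $g(Z)=\sqrt{2+Z}-0.51(2+Z)$. Substituting $a^2=2\pm Z$, we must show that
$$H(X)=\int_0^X\Big[\frac{-\log|1-Z|}{g(-Z)}-\frac{\log(1+Z)}{g(Z)}\Big]dZ>0 .$$
The function $g$ is concave, with $g(1)>g(0)/2$ and $-g'(0)<0.4\,g(0)$. For $0<Z<1$ this gives
$$g(Z)\ge g(0)(1-Z/2),\qquad g(-Z)\le g(0)(1+0.4Z).$$
On the same interval,
$$-\log(1-Z)>\frac Z{1-Z/2},\qquad \log(1+Z)<\frac Z{\sqrt{1+Z}}<\frac Z{1+0.4Z}.$$
So the integrand is positive, and $H>0$ on $(0,1]$.

On $(1,4/3]$ the second fraction increases. The first decreases: its numerator has logarithmic derivative below $-2$, and its denominator has logarithmic derivative of modulus below $1$. Thus $H$ is concave on $[1,4/3]$, and it remains to check $X=4/3$.

Since $g\le1/2.04$, the first fraction integrates to at least $2.04\,(4+\log3)/3>3.46$. Concavity and the endpoint values give $g(Z)\ge(1.96-Z)/5$ on $[0,4/3]$. The weight $1/(1.96-Z)$ has mass below $1.141$ and mean below $0.8$ on this interval. By Jensen's inequality, the second fraction integrates to at most $5\cdot1.141\cdot\log1.8<3.36$.

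(ii) On $[0,\sqrt2]$, the weight $-f$ has mass $m_0=2\sqrt2-2\log(1+\sqrt2)$, and $\int_0^{\sqrt2}-af(a)\,da=1$. Jensen's inequality gives
$$\int_0^{\sqrt2}\frac{-f(a)}{1-0.4a}\,da\ge\frac{m_0^2}{m_0-0.4}>1.7 .$$
On $[\sqrt2,2]$, the weight $1/(1-0.4a)$ has mass $2.5\log(5-2\sqrt2)<1.94$ and mean below $1.75$. Since $f$ is concave and increasing there, the positive part of the integral is at most $1.94\,f(1.75)<1.41$. ∎

Now fix $c_0\le0.51$ with $E(0)$ typical.

*Mild peaks cannot continue forever.* If $Y_k$ is mild, then $Y_k<\sqrt{10/3}$, and Lemmas A.3(i) and C.1(i) give
$$Y_{k+1}>E\big(\sqrt{4-Y_k^2}\big)>Y_k .$$
The function $E(\sqrt{4-y^2})-y$ has a positive minimum on $[Y_k,\sqrt{10/3}]$. So after finitely many spikes the peak is violent or exceeds $2$.

*A landing near the origin is dangerous.* We claim that there are $\delta,p>0$ such that, from any $|X_k|<\delta$, the next spike stalls or has outcome $\infty$ with probability at least $p$. If $E(0)>2$, this follows from continuity of $E$.

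Otherwise, Lemma C.1(i) gives $10/3<E(0)^2<4$. By Lemma A.3(iii), $D\circ\Gamma_{E(0)}$ changes sign at some $\zeta_0$. The orbit of that point stays in $\{D=0\}$ and tends to the origin. It never has $q=1$, because a typical curve avoids $(\pm1,\pm1)$. By (2), the sign change persists under iteration.

Some point of the curve therefore lies in $\{D<0,\ N<2\}$. Every point of this open set lands on the $b$-axis. By continuity of $\Gamma$, the stall probability is bounded below for all peaks near $E(0)$, which proves the claim.

*Conclusion.* By Lemma A.5 and the claim, each violent peak leads within two spikes to a stall or to $\infty$, with probability bounded below. A chain that avoids both forever has infinitely many violent peaks. By the strong Markov property, this has probability zero.

If $c_0\le0.4$, a stall is followed by the peak $E(0)>2$, so the chain reaches $\infty$. If $c_0\ge0.5$, every peak is below $1/c_0\le2$, so the chain stalls. ∎

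## Appendix D. Proofs of Theorems 4.1 and 4.4

**Proof of Theorem 4.1.** Given $\delta>0$, Theorem 4.3 provides $k$ such that the chain reaches $\infty$ within $k$ spikes with probability at least $1-\delta$. This event is open in the space of records. By Theorem 4.2, GD diverges with probability at least $1-\delta-o(1)$. ∎

**Proof of Theorem 4.4.** By Theorem 4.3, the chain almost surely stalls. So for large $k$ and small $\delta$, with probability close to one, some $Z_j$ with $j\le k$ lies in the open set $\{(a,s):(1-c_0a)^2>\gamma,\ s>\delta\}$, with first coordinate $0$.

Theorem 4.2 transfers this event to GD. The proof of that theorem, through Lemma B.3, also gives $L/L_0\to1$ at the end of the stall. Thus, with probability close to one, $L>\gamma L_0$ at a time $\sigma_j\ge\delta\epsilon^{-2}$. This is the lower bound.

Halving the learning rate replaces $(a,b,c,\epsilon,\mu)$ by
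$$(\tilde a,\tilde b,\tilde c,\tilde\epsilon,\tilde\mu)=\big(a/\sqrt2,\ b/\sqrt2,\ \sqrt2c,\ \epsilon/4,\ 4\mu\big).$$
Put $r=1-\tilde a\tilde c$, and fix the rescaled initial point. We show by induction that $r_t>0$, $\tilde c_t\ge\tilde c_0$ and $\tilde a_t\ge\tilde a_0/2$.

These bounds give $\tilde a_t<1/\tilde c_0<\sqrt2$ and $\tilde c_t<2/\tilde a_0$. So $\tilde b$ contracts by a fixed factor $\rho<1$, and $\sum\tilde b_t^2=O(\epsilon)$. Then (1) yields
$$\tilde c_{t+1}\ge\tilde c_t,\qquad \tilde a_{t+1}\ge\tilde a_0\prod_{s\le t}(1-\tilde b_s^2),\qquad r_{t+1}\ge(1-O(\epsilon))\,r_t ,$$
which closes the induction.

Finally, $\tilde c_t^2>1/2$ gives $r_{t+1}\le(1-\epsilon/8)r_t+\tilde b_t^2$. Therefore
$$L/L_0\le e^{-\epsilon t/4}+O(\epsilon)+O(\rho^{2t}),$$
which is the upper bound. ∎
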